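# Selecting and combining prediction algorithms under a nonlinear cross-validated metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation is often used to choose among prediction algorithms. When performance is the mean of a loss, oracle inequalities justify this practice. We ask whether they extend to the sensitivity-constrained rate of negative prediction, a nonlinear metric used in screening. For selection, they do not. The second-order remainder of the metric limits every selector and every convex combination of the candidates, however the metric is estimated. The regret can be of order $n^{-1/2}$ where a linear metric would give $n^{-1}$. We then construct an ensemble that incurs no remainder. Without any smoothness assumption, it satisfies an oracle inequality with leading constant one at all sensitivities simultaneously, and it adapts to the margin at each. We prove that its rate is optimal.

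**Keywords:** prediction; cross-validation; oracle inequality; super learner; Neyman–Pearson classification

## 1 Introduction

Screening programs use predicted risk to decide who can be spared further testing. A natural goal is to spare as many people as possible while missing at most a given fraction of the cases. The proportion spared is the sensitivity-constrained rate of negative prediction (SCRNP). Researchers typically have many algorithms for predicting risk and must decide from the data which to use.

Benkeser et al. (2020) showed that cross-validation (CV) estimates of the SCRNP can be dominated by a second-order remainder, and they proposed estimators that reduce it. They also found modest gains from tuning an elastic net with those estimators. This suggests a question. Is the remainder only a difficulty in *estimating* performance, or does it limit the performance of the prediction function that we finally choose?

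For linear metrics there is no remainder, and the theory is well developed. The regret of the CV selector is at most a multiple of that of the best of the $M$ candidates, plus a term that can be as small as $(\log M)/n$ (van der Vaart et al., 2006). In classification, this term depends on a margin condition (Tsybakov, 2004; Lecué, 2007). Such inequalities underlie the super learner, which Zheng et al. (2018) adapted to sensitivity constraints. Xu et al. (2019) treat weighted misclassification, which is linear.

Less is known for constrained metrics. The Neyman–Pearson classifiers of Scott and Nowak (2005), Rigollet and Tong (2011) and Tong (2013) must supply their own cut-off, and their guarantees contain a term of order at least $n^{-1/2}$. The SCRNP evaluates a score at its population cut-off, so faster rates are conceivable. Rates as fast as $n^{-2/3}$ appear in related problems (Clémençon and Vayatis, 2007; Huang and Sanda, 2022), under smoothness conditions on the distributions of the scores.

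In this work, we show that the answer differs for selecting and for combining. For selection, the remainder is an unavoidable cost (Theorems 1 and 2). Selectors are known to be suboptimal for linear metrics when all candidates are misspecified (Juditsky et al., 2008), but the failure here occurs even when a candidate is exactly optimal. A suitable ensemble avoids the cost entirely and attains the optimal rate (Theorems 3 and 4).

The ensemble is built from known parts. Sorting the votes of cost-sensitive classifiers is the probing reduction of Langford and Zadrozny (2005). Competing at all costs at once is omniprediction (Gopalan et al., 2022), for which Okoroafor et al. (2025) and Gibbs and Tibshirani (2025) give closely related algorithms with rates near $n^{-1/2}$. The weight update follows Cesa-Bianchi et al. (2007) and Gaillard et al. (2014), and its use for fast rates follows Koolen et al. (2016) and Wintenberger (2017). Our contributions are the limits on selection, a remainder-free passage from linear utilities to the SCRNP, and the resulting optimal rates.

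## 2 Preliminaries

### 2.1 Notation and parameter of interest

We observe $n$ independent copies of $(X,Y)\sim P$, where $Y=1$ indicates a case and $Y=0$ a control. Let $\eta(x)=P(Y=1\mid X=x)$ and $g=P(Y=1)\in(0,1)$. For a function $f$ of $X$, write
$$\mu(f)=E f(X),\qquad \nu(f)=E\{Yf(X)\}.$$
A *rule* $b$ gives the probability $b(x)\in[0,1]$ of a negative prediction. Its *miss rate* is $\nu(b)/g$.

A *score* $\psi$ assigns a real number to each subject, possibly with independent randomization. We require scores to have continuous distributions. For candidate scores, we arrange this by appending to $X$ a uniform variable that breaks ties.

For $\rho\in(0,1)$, let $b_{\psi,\rho}(x)$ be the probability that the score at $x$ is at most the $\rho$-quantile of the score among cases. This rule has miss rate $\rho$. The SCRNP at sensitivity $1-\rho$ is
$$\Phi_\psi(\rho)=\mu(b_{\psi,\rho}).$$

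By the Neyman–Pearson lemma, there is an optimal rule $b^*_\rho$ with miss rate $\rho$ that equals one on $\{\eta<\lambda_\rho\}$ and zero on $\{\eta>\lambda_\rho\}$, for some $\lambda_\rho\in[\rho g,1]$. For any rule $b$, define
$$\mathcal E_\rho(b):=\mu(b^*_\rho-b)-\frac{\nu(b^*_\rho-b)}{\lambda_\rho}=\frac{\mu(|\eta-\lambda_\rho|\,|b-b^*_\rho|)}{\lambda_\rho}\ge0.\tag{1}$$
The *regret* of a score is $\mathcal E_\rho(\psi):=\mathcal E_\rho(b_{\psi,\rho})=\mu(b^*_\rho)-\Phi_\psi(\rho)$.

### 2.2 Cross-validation

Fix one split of $K$-fold CV and condition on its training sample. The $M$ algorithms, which are arbitrary, then give fixed scores $\psi_1,\dots,\psi_M$. We call the indicators $I(\psi_j\le c)$ *threshold rules*. The validation sample has $2m$ observations, with $m\ge3$. For $\delta\in(0,1)$, define
$$\Delta_\rho=\min_j\mathcal E_\rho(\psi_j),\qquad \varepsilon_\rho=\frac{\log(Mm/\delta)}{m\rho g}.$$
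Thus $\Delta_\rho$ is the regret of the oracle selector. The denominator of $\varepsilon_\rho$ is proportional to the expected number of missed cases in the validation sample.

We state upper bounds for one split. With $\delta/K$ in place of $\delta$, they hold for all splits and may be averaged to bound the cross-validated SCRNP. In our lower bounds, the algorithms return fixed scores and the procedure may use all $n$ observations. For fixed $K$, the sizes $m$ and $n$ have the same order.

### 2.3 Margin condition

We measure the disagreement between two rules by
$$d_\rho(b,b')=\mu(|b-b'|)+\nu(|b-b'|)/(\rho g).$$
The *margin condition* holds at $\rho$, with exponent $\theta\in[0,1]$ and constant $B\ge1$, if
$$d_\rho(b,b^*_\rho)\le B\,\mathcal E_\rho(b)^\theta\quad\text{for every rule }b\text{ with miss rate }\rho.\tag{2}$$
It always holds with $\theta=0$ and $B=3$.

The usual assumption $P(|\eta(X)-\lambda_\rho|\le t)\le At^\alpha$ implies (2) with $\theta=\alpha/(1+\alpha)$. Indeed, (1) gives $\mathcal E_\rho(b)\ge t\{\mu(|b-b^*_\rho|)-At^\alpha\}$, and we optimize over $t$. If $\eta$ is bounded away from $\lambda_\rho$, then (2) holds with $\theta=1$.

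For misclassification error, the corresponding condition gives a selector regret of order $\{(\log M)/n\}^{1/(2-\theta)}$ when one candidate is optimal. This is our benchmark.

## 3 Analysis of CV-based selectors

The standard selector $\hat\jmath$ maximizes the empirical SCRNP in the validation sample. We measure the nonlinearity of the metric by
$$\omega(h)=\max_j\sup\big|\Phi_{\psi_j}(v+u)-2\Phi_{\psi_j}(v)+\Phi_{\psi_j}(v-u)\big|,$$
where the supremum is over $|u|\le h$ and $v\pm u\in[\rho-2h,\rho+2h]\cap(0,1)$.

If the score densities are positive and continuously differentiable near the cut-offs, then $\omega(h)=O(h^2)$. This corresponds to the squared quantile errors $R_2$ and $R_3$ in Corollary 1 of Benkeser et al. (2020). Near a corner of a receiver operating characteristic (ROC) curve, such as those produced by classification trees, $\omega(h)$ has order $h$.

**Theorem 1.** *Suppose that (2) holds at $\rho$. There is a constant $C$, depending only on $\rho$, $g$ and $B$, such that with probability at least $1-\delta$,*
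$$\mathcal E_\rho(\psi_{\hat\jmath})\le9\Delta_\rho+C\big\{\varepsilon_\rho^{1/(2-\theta)}+\varepsilon_\rho^{3/4}+\omega(C\varepsilon_\rho^{1/2})\big\}.$$

The proof is in Appendix A. The last two terms arise from estimating the cut-offs. One might hope that a better estimator of the SCRNP would remove the term involving $\omega$. The next result, proved in Appendix B, shows that none can.

**Theorem 2.** *Fix $\rho\in(0,1)$. There are positive constants $c$, $C$ and $B$, depending only on $\rho$, for which the following hold.*

*(i) Let $s\in[1,2]$. For all large $n$, there are two scores and two distributions such that, under each distribution, both ROC curves are concave, $\omega(h)\le Ch^s$, condition (2) holds with $\theta=1/s$, and $\Delta_\rho=0$. Every data-dependent weight $\hat\pi\in[0,1]$ satisfies, under one of the distributions,*
$$E\,\mathcal E_\rho\{\hat\pi\psi_1+(1-\hat\pi)\psi_2\}\ge c\,n^{-s/2}.$$

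*(ii) For every $A\ge1$ and every $n$, there are two scores and two distributions satisfying (2) with $\theta=1$ such that every selector has expected regret at least $A\Delta_\rho+1/(32A)$ under one of the distributions.*

Part (i) covers both selectors and convex super learners. In its setting, for $s\le3/2$, the bound of Theorem 1 has order $\varepsilon_\rho^{s/2}$. The remainder therefore determines the best possible rate of selection, up to a logarithmic factor.

Part (ii) shows that, without regularity of the ROC curves, no selector satisfies an oracle inequality with a vanishing error term, whatever the leading constant.

## 4 An alternative CV-based ensemble

The influence function of the SCRNP involves the linear utility $(\lambda-Y)b(X)$, where $\lambda$ is the risk at the cut-off. One-step estimation requires estimates of both $\lambda$ and the cut-off. We instead build a single score that competes with every threshold rule at every value of $\lambda$.

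Split the validation sample into halves. Let $\mathcal A$ list the zero rule and the $Mm$ rules $I\{\psi_j(\cdot)\le\psi_j(X_i')\}$, where $X_1',\dots,X_m'$ are the covariates in the first half. Set
$$\Lambda=\{0,1/m,\dots,1\},\qquad \Gamma=\{2^{-k}:1\le k\le\lceil\log_2m\rceil\}.$$
Give each triple $z=(\lambda,a,\gamma)\in\Lambda\times\mathcal A\times\Gamma$ the weight $w_1(z)=1$. Then pass through the second half, $(X_t,Y_t)$ for $t=1,\dots,m$, as follows.

1. Compute the total weight at each $\lambda$ and the total vote for a positive prediction:
$$W_t(\lambda)=\sum_{a,\gamma}\gamma\,w_t(\lambda,a,\gamma),\qquad V_t(x)=\sum_z\gamma\,w_t(z)\{1-a(x)\}.$$
2. Reassign the positive votes to the smallest values of $\lambda$. With $[\cdot]_0^1$ denoting truncation to $[0,1]$, set
$$b_{t,\lambda}(x)=\left[\frac{\sum_{\lambda'\le\lambda}W_t(\lambda')-V_t(x)}{W_t(\lambda)}\right]_0^1.$$
3. Update $w_{t+1}(z)=w_t(z)\{1+\gamma r_t(z)\}$, where
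$$r_t(z)=(\lambda-Y_t)\{a(X_t)-b_{t,\lambda}(X_t)\}.$$

Let $\bar b_\lambda=m^{-1}\sum_tb_{t,\lambda}$ for $\lambda\in\Lambda$. Put $\bar b_{-1/m}=0$ and $\bar b_{1+1/m}=1$, and interpolate linearly. For each $x$, the map $\lambda\mapsto\bar b_\lambda(x)$ is a continuous distribution function. The ensemble score $\hat\psi(x)$ is a draw from this distribution.

The construction uses none of $\rho$, $g$, $\theta$, $B$ or $\delta$, and it estimates no density. Our main result requires no regularity conditions.

**Theorem 3.** *There is a universal constant $C$ such that, with probability at least $1-\delta$, for all $j$ and all $\rho\in(0,1)$,*
$$\Phi_{\psi_j}(\rho)-\Phi_{\hat\psi}(\rho)\le C\Big[\big\{d_\rho(b_{\psi_j,\rho},b_{\hat\psi,\rho})\,\varepsilon_\rho\big\}^{1/2}+\varepsilon_\rho\Big].$$

**Corollary 1.** *On the same event, at every $\rho$ and for every $(\theta,B)$ with which (2) holds at that $\rho$,*
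$$\mathcal E_\rho(\hat\psi)\le\Delta_\rho+C\big\{(B\Delta_\rho^\theta\,\varepsilon_\rho)^{1/2}+(B\varepsilon_\rho)^{1/(2-\theta)}\big\},\tag{3}$$
*where $C$ is universal.*

The proofs are in Appendix C. The key step compares utilities at $\lambda$ equal to the true cut-off of $\hat\psi$. There the two rules miss exactly the same proportion of cases, so the difference in utility is exactly $\lambda$ times the difference in SCRNP. This cut-off appears only in the proof and is never estimated.

In the setting of Theorem 2(i), the ensemble has regret of order $\{(\log n)/n\}^{s/(2s-1)}$. For $s<3/2$, this improves polynomially on every selector and convex combination. At $s=1$, the comparison is between $(\log n)/n$ and $n^{-1/2}$. Inequality (3) also holds in the setting of Theorem 2(ii).

We next show that both terms of (3) are needed. A *combination method* is any procedure that outputs a score and that uses covariates only through the $M$ candidate scores.

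**Theorem 4.** *Fix $\rho\in(0,1)$ and $\theta\in(0,1]$. There are $c,B>0$ such that the following hold for all large $n$ and all $2\le M\le e^{\sqrt n}$.*

*(i) Let $0\le\Delta\le c$. There are $M$ scores and a family of distributions, each satisfying (2), $g\ge1/8$ and $\Delta_\rho\le\Delta$, with the following property. For every combination method, under some member of the family and with probability at least $0.15$, the regret is at least*
$$\Delta_\rho+c\left\{\Big(\frac{\Delta^\theta\log M}{n}\Big)^{1/2}+\Big(\frac{\log M}{n}\Big)^{1/(2-\theta)}\right\}.$$

*(ii) Let $\theta<1$. There are $M$ scores, a family of distributions with $g\ge1/8$, and a set of miss rates in $[\rho,(1+\rho)/2]$ at which (2) holds and the oracle regret is zero, with the following property. For every combination method, under some member of the family and with probability at least $0.15$, the regret at one of these miss rates is at least*
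$$c\,\{\log(Mn)/n\}^{1/(2-\theta)}.$$

The proof is in Appendix D. For $0<\theta<1$, the last term of the simultaneous guarantee (3) is thus optimal for every $M$ in this range, including its logarithm. At a single prespecified $\rho$, both terms are optimal up to replacing $\log(Mm)$ by $\log M$. They are therefore optimal up to constants whenever $M$ is at least a positive power of $n$.

## 5 Examples

### 5.1 Linear combinations of markers

The proof of Theorem 3 uses only that $\mathcal A$ is finite, contains the zero rule, and approximates every threshold rule. Suppose that the threshold rules of an infinite library have Vapnik–Chervonenkis dimension $V$. Keep the zero rule and one rule for each pattern of predictions on $X_1',\dots,X_m'$.

By Sauer's lemma and the $\epsilon$-net theorem, Theorem 3 then holds with $V\log m+\log(1/\delta)$ in place of $\log(Mm/\delta)$. The ensemble can therefore compete with all linear combinations of $p$ markers having a joint density, with $V\le p+1$.

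### 5.2 Estimated cut-offs

Suppose that the cut-off is later set at the $k$-th smallest score among $q$ new cases. For every continuous score, the resulting miss rate $U$ has a Beta$(k,q+1-k)$ distribution. The expected rate of negative prediction is $E\,\Phi_\psi(U)$. Because Theorem 3 holds for all $\rho$ at once, it can be integrated against this distribution to compare the deployed classifiers.

## 6 Discussion

The remainder of the SCRNP limits what can be achieved by choosing an algorithm. A selector must in effect guess where the population cut-off lies, since different candidates can be best at cut-offs that the data cannot distinguish. A single score can be nearly best at all of them.

Our results have limitations. The ensemble is randomized, the constants in our proofs are large, and we have not studied its numerical performance. When the ROC curves are smooth and $\theta\le2/3$, Theorem 1 shows that ordinary selection already attains the benchmark rate at one prespecified sensitivity, up to a logarithm. Finally, we do not know whether $\log m$ can be removed from (3) at a single sensitivity when $M$ is small.

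## Appendix A. Proof of Theorem 1

We drop the subscript $\rho$ and write $\mathcal E_j=\mathcal E(\psi_j)$. We may assume that $\varepsilon$ is below a small constant, since otherwise the claim is trivial. Let $P^1$ be the empirical measure of the validation sample, and let $f_b=(1-Y/\lambda)b(X)$.

With probability at least $1-\delta$, all threshold rules $a$, including $a=1$, satisfy
$$|(P^1-P)(f_a-f_{b^*})|\le C\big[\{\mu(|a-b^*|)\varepsilon\}^{1/2}+\varepsilon\big],\qquad |(P^1-P)(Ya)|\le C\varepsilon^{1/2}.\tag{4}$$
To see this, apply Bernstein's inequality and a union bound to the rules with cut-offs at the $i/m$-quantiles of each score, and to the indicators of the intervals between them. Each interval has probability $1/m$ and empirical mass at most $C\varepsilon$. This extends the bounds to all cut-offs.

Let $\hat a_j$ be the threshold rule at the empirical $\rho$-quantile of $\psi_j$ among cases, and let $\rho_j$ be its miss rate. Almost surely, $\hat a_j=b_{\psi_j,\rho_j}$. The quantity $P^1(Y\hat a_j)$ does not depend on $j$ and is within $1/m$ of $\rho P^1Y$. Hence $|\rho_j-\rho|\le h:=C\varepsilon^{1/2}$. Moreover,
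$$P^1\hat a_j=Z-\mathcal E(\hat a_j)+(P^1-P)(f_{\hat a_j}-f_{b^*}),\tag{5}$$
where $Z$ does not depend on $j$.

The function $v\mapsto\mathcal E(b_{\psi_j,v})=\mu(b^*)-\Phi_{\psi_j}(v)+g(v-\rho)/\lambda$ is nonnegative. Its second differences with step $|\rho_j-\rho|$, centered at $\rho$ and at $\rho_j$, are at most $\omega(h)$. Therefore
$$\tfrac12\{\mathcal E_j-\omega(h)\}\le\mathcal E(\hat a_j)\le2\mathcal E_j+\omega(h).\tag{6}$$
Threshold rules of one score are nested, so (2) and (6) give
$$\mu(|\hat a_j-b^*|)\le B\mathcal E_j^\theta+|\Phi_{\psi_j}(\rho_j)-\Phi_{\psi_j}(\rho)|\le B\mathcal E_j^\theta+\mathcal E_j+\omega(h)+h/\rho.$$

Put $r=\varepsilon^{1/(2-\theta)}+\varepsilon^{3/4}+\omega(h)$. By (4) and Young's inequality, the last term of (5) is at most $\mathcal E_j/4+Cr$ in absolute value. Thus, for every $j$,
$$\tfrac14\mathcal E_j-Cr\le Z-P^1\hat a_j\le\tfrac94\mathcal E_j+Cr.$$
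The selector minimizes the middle expression, which proves the theorem. ∎

## Appendix B. Proof of Theorem 2

### Part (i)

Let $X=(G,T)$, where $G\in\{-1,0,1\}$ and $T$ is independent and uniform on $(0,1)$. Set $\eta=\frac12+\frac14GT^{s-1}$ and
$$(\psi_1,\psi_2)=\begin{cases}(GT,\;GT),&G\ne0,\\(T,\;T-1),&G=0.\end{cases}$$
Under $P_i$, the groups $-1,0,1$ have probabilities $p_i,\tau,1-\tau-p_i$, where $\tau=n^{-1/2}$.

Choose $p_i$ so that $b_i^*=I(\psi_i\le0)$ has miss rate $\rho$ under $P_i$. With $\eta_\pm=\frac12\pm\frac1{4s}$, this means
$$p_i\{(1-\rho)\eta_-+\rho\eta_+\}=\rho\eta_+(1-\tau)+\rho\tau/2-I(i=2)\,\tau/2.$$
For small $\tau$, both outer groups have probability bounded away from zero, and $|p_1-p_2|\le2\tau$. Hence $\mathrm{KL}(P_1^n,P_2^n)\le Cn\tau^2=C$. The rules $b_1^*=I(G=-1)$ and $b_2^*=I(G\le0)$ are Neyman–Pearson rules with $\lambda_\rho=1/2$, so $\Delta_\rho=0$.

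**Regularity.** The risk given $\psi_j=y$ is $\frac12+\kappa\,\mathrm{sgn}(y)|y|^{s-1}$, where $\kappa\in(0,1/4]$ is constant on each side of zero. It is nondecreasing, so the ROC curves are concave. The score densities among cases are bounded below on $(-1,1)$, so the case quantiles are Lipschitz. The derivative $\Phi_{\psi_j}'(v)$ equals $g$ divided by the risk at the $v$-quantile. It therefore varies by at most $Ch^{s-1}$ over a distance $h$, and $\omega(h)\le Ch^s$.

**Margin.** Let $b$ have miss rate $\rho$ under $P_i$. The positive and negative parts of $b-b_i^*$ have equal $\nu$-integrals. Since $\eta\in[1/4,3/4]$, each has $\mu$-integral at least $x:=\mu(|b-b_i^*|)/4$. One of the two parts is supported on $\{G\ne0\}$. By (1),
$$\mathcal E_\rho(b)\ge\tfrac12\int_0^xt^{s-1}\,dt\ge x^s/4.\tag{7}$$
Since $g\ge1/4$, this gives (2) with $\theta=1/s$.

**Regret.** The score $\pi\psi_1+(1-\pi)\psi_2$ equals $GT$ outside group 0 and is uniform on $(\pi-1,\pi)$ within it. Under either distribution, its miss rate at cut-off zero is $\rho+O(\tau)$. Its density among cases is bounded below on $(-1,1)$, so its true cut-off is $O(\tau)$. It therefore predicts negative for a fraction $1-\pi+O(\tau)$ of group 0.

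For large $n$, its rule $b$ satisfies $\mu(|b-b_1^*|)\ge\tau/4$ under $P_1$ if $\pi\le1/2$, and $\mu(|b-b_2^*|)\ge\tau/4$ under $P_2$ if $\pi>1/2$. In either case, (7) gives regret at least $c\tau^s$. Finally,
$$P_1^n(\hat\pi\le1/2)+P_2^n(\hat\pi>1/2)\ge\tfrac12\exp\{-\mathrm{KL}(P_1^n,P_2^n)\}$$
by Lemma 2.6 of Tsybakov (2009). The right side is bounded below, which proves (i).

### Part (ii)

Take $s=1$, and take $\tau$ so small that the total variation distance between $P_1^n$ and $P_2^n$ is at most $1/4$. Mix each distribution in equal proportions with a new group $G=*$ of risk zero. This does not increase the distance or change any miss rate. The optimal rules now also include group $*$. They satisfy $|\eta-\lambda_\rho|\ge1/8$, with $\lambda_\rho=3/8$ and $5/8$ respectively, so (2) holds with $\theta=1$.

Define two new scores, ordering subjects by $T$ within each block.

- The score $\psi_1$ orders the blocks as $\{-1\}<\{*,0\}<\{1\}$. Its regret is $1/2$ under $P_1$ and zero under $P_2$.
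- The score $\psi_2$ orders them as $\{*\}<\{-1\}<\{0\}<\{1\}$, except that a part of group $*$ with probability $1/(8A)$ is placed last. Its regret is $1/(8A)$ under both distributions.

Suppose that a selector chooses $\psi_1$ with probability at least $1/2$ under $P_1$. Its expected regret there is at least $1/4=A\Delta_\rho+1/8$. Otherwise it chooses $\psi_2$ with probability at least $1/4$ under $P_2$. There $\Delta_\rho=0$, and its expected regret is at least $1/(32A)$. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 1

Let $N=(m+1)(Mm+1)|\Gamma|$ be the number of triples, and let $\ell=\log(2N^2/\delta)$. Then $1\le\ell\le C\log(Mm/\delta)$.

**Step 1: the total weight never increases.** The weights stay positive because $|\gamma r_t|\le1/2$. Fix $t$ and $x$. By construction, $\sum_\lambda W_t(\lambda)\{1-b_{t,\lambda}(x)\}=V_t(x)$, which says that
$$\sum_z\gamma\,w_t(z)\{a(x)-b_{t,\lambda}(x)\}=0.$$
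There is also a $\lambda^\dagger$ such that $b_{t,\lambda}(x)=0$ for $\lambda<\lambda^\dagger$ and $b_{t,\lambda}(x)=1$ for $\lambda>\lambda^\dagger$. Thus $(\lambda-\lambda^\dagger)\{a(x)-b_{t,\lambda}(x)\}\le0$ for every triple. Taking $x=X_t$ gives
$$\sum_z\gamma\,w_t(z)r_t(z)=\sum_z\gamma\,w_t(z)(\lambda-\lambda^\dagger)\{a(X_t)-b_{t,\lambda}(X_t)\}\le0.$$
Consequently, $\prod_t\{1+\gamma r_t(z)\}=w_{m+1}(z)\le N$ for every $z$.

**Step 2: passage to the population.** Let $E_t$ denote expectation given the first half of the validation sample and the observations before step $t$. For $u\ge-1/2$, we have $(1+u)^{-1}\le1-u+2u^2$. Hence
$$\prod_{t=1}^m(1+\gamma r_t)^{-1}\exp(\gamma E_tr_t-2\gamma^2E_tr_t^2)$$
has expectation at most one. By Markov's inequality, a union bound and Step 1, with probability at least $1-\delta/2$ every triple satisfies
$$\gamma\sum_tE_tr_t-2\gamma^2\sum_tE_tr_t^2\le\ell.$$

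Define
$$D_\lambda(a,b)=\lambda\mu(a-b)-\nu(a-b),\qquad v_\lambda(a,b)=\lambda^2\mu(|a-b|)+\nu(|a-b|).$$
Since $a$ is an indicator, $|a-b|=a+(1-2a)b$, so both expressions are affine in $b$. Also, $(\lambda-Y)^2\le\lambda^2+Y$ gives $E_tr_t^2\le v_\lambda(a,b_{t,\lambda})$. Averaging over $t$ yields
$$D_\lambda(a,\bar b_\lambda)\le2\gamma\,v_\lambda(a,\bar b_\lambda)+\ell/(\gamma m).\tag{8}$$
This also holds at $\lambda=-1/m$ and $\lambda=1+1/m$, where the left side is nonpositive.

**Step 3: removal of the grids.** Let $\lambda$ lie between adjacent grid points. In (8) at either point, replace the subscripts of $D$ and $v$ by $\lambda$. This costs at most $4/m$. Because both sides are affine in $b$, averaging the two inequalities gives (8) at $\lambda$ with $4/m$ added.

For each $j$, the values $\psi_j(X_i')$ divide the line into $m+1$ intervals. Each has $P$-measure exceeding $\ell/m$ with probability at most $e^{-\ell}$. With probability at least $1-\delta/2$, every threshold rule $a$ therefore has some $\tilde a\in\mathcal A$ with $\mu(|a-\tilde a|)\le\ell/m$. Replacing $\tilde a$ by $a$ costs at most $5\ell/m$.

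On the intersection of the two events, for the zero rule and every threshold rule $a$, all $\lambda\in[-1/m,1+1/m]$ and all $\gamma\in\Gamma$,
$$D_\lambda(a,\bar b_\lambda)\le2\gamma\,v_\lambda(a,\bar b_\lambda)+6\ell/(\gamma m).\tag{9}$$
Write $v=v_\lambda(a,\bar b_\lambda)\le3$. Choose the largest $\gamma\in\Gamma$ not exceeding $\{3\ell/(vm)\}^{1/2}$, which exists because this number is at least $m^{-1/2}$. We obtain
$$D_\lambda(a,\bar b_\lambda)\le11(v\ell/m)^{1/2}+24\ell/m.\tag{10}$$

**Step 4: evaluation at the true cut-off.** Fix $\rho$ and put $e=\ell/(m\rho g)$. We may assume that $e\le1/96$, since otherwise the final bound exceeds one. Let $\lambda$ be the $\rho$-quantile of $\hat\psi$ among cases. Then $b:=\bar b_\lambda=b_{\hat\psi,\rho}$ and $\nu(b)=\rho g$.

Taking $a=0$ and $\gamma=1/4$ in (9) gives
$$(\lambda+\lambda^2/2)\,\mu(b)\ge\rho g/2-24\ell/m\ge\rho g/4.$$
Since $\lambda\in[-1/3,4/3]$, it follows that $\lambda\ge\rho g/8$.

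Now take $a=b_{\psi_j,\rho}$. Then $\nu(a-b)=0$, so
$$D_\lambda(a,b)=\lambda\{\Phi_{\psi_j}(\rho)-\Phi_{\hat\psi}(\rho)\}.$$
Furthermore, $v/\lambda^2\le64\,d_\rho(a,b)/(\rho g)$. Dividing (10) by $\lambda$ gives
$$\Phi_{\psi_j}(\rho)-\Phi_{\hat\psi}(\rho)\le88\{d_\rho(a,b)\,e\}^{1/2}+192e.$$
This proves Theorem 3. ∎

**Proof of Corollary 1.** Drop the subscript $\rho$, let $j$ be the oracle, and set $u=\mathcal E(\hat\psi)-\Delta$. We may assume that $u>0$ and $\varepsilon\le1$. By (2) and the triangle inequality, the disagreement in Theorem 3 is at most $B(2\Delta^\theta+u^\theta)$. Hence
$$u\le C\{(B\Delta^\theta\varepsilon)^{1/2}+(Bu^\theta\varepsilon)^{1/2}+\varepsilon\}.$$
Either $C(Bu^\theta\varepsilon)^{1/2}\le u/2$, or $u\le(4C^2B\varepsilon)^{1/(2-\theta)}$. Since $\varepsilon\le(B\varepsilon)^{1/(2-\theta)}$, both cases give (3). ∎

## Appendix D. Proof of Theorem 4

We use Birgé's inequality (Massart, 2007, Corollary 2.18). For $H\ge2$ distributions $Q_1,\dots,Q_H$ and disjoint events $F_1,\dots,F_H$, it implies
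$$\min_iQ_i(F_i)\le\max\big\{0.85,\ \max_i\mathrm{KL}(Q_i,Q_1)/\log H\big\}.\tag{11}$$

**Construction.** Fix an integer $L\ge1$, a gap $0<\kappa\le1/(16L)$, and a mass $\tau>0$ with $16L\tau\le\min(\rho,1-\rho)$. Let $X=(G,\sigma_1,\dots,\sigma_M,T)$ have independent components. The $\sigma_j$ are uniform signs, $T$ is uniform, and $G\in\{0,\dots,L+1\}$. Groups $1,\dots,L$ each have probability $\tau$. The score $\psi_j$ orders subjects lexicographically by $(G,\sigma_j,T)$.

For $J\in\{1,\dots,M\}^L$, let $P_J$ have risk $1/8$ in group 0, risk $7/8$ in group $L+1$, and risk
$$\lambda_i+\kappa\sigma_{J_i},\qquad \lambda_i=\tfrac14+\tfrac{i}{4L},$$
in group $i=1,\dots,L$. We retain the $H=1+L(M-1)$ vectors $J$ with at most one entry different from 1.

The miss rate $\rho_i$ of $b^*_{i,J}=I(\eta<\lambda_i)$ does not depend on $J$, and $\psi_{J_i}$ is optimal at $\rho_i$. As $P(G=0)$ ranges over $[0,1-L\tau]$, the value $\rho_1$ moves continuously from at most $8\tau$ to at least $1-8L\tau$. Choose it so that $\rho_1=\rho$. Then every $\rho_i$ lies in $[\rho,\rho+8L\tau]\subset[\rho,(1+\rho)/2]$.

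**Separation.** Suppose that $J_i\ne J_i'$. Let $b,b'$ be the rules of one score at miss rate $\rho_i$ under $P_J$ and $P_{J'}$, with regrets $\mathcal E,\mathcal E'$. These rules are nested. The law of $X$ and the optimal SCRNP are the same under both distributions, so $\mu(|b-b'|)=|\mathcal E-\mathcal E'|$.

Since $|\eta-\lambda_i|\ge\kappa$ everywhere, (1) gives
$$\tau/2=\mu(|b^*_{i,J}-b^*_{i,J'}|)\le\mathcal E/\kappa+|\mathcal E-\mathcal E'|+\mathcal E'/\kappa\le3\max(\mathcal E,\mathcal E')/\kappa.$$
Let $F_J$ be the event that the output has regret below $\kappa\tau/6$ at all $\rho_i$ under $P_J$. These events are therefore disjoint.

Bounding each Bernoulli divergence by the chi-squared divergence gives $\mathrm{KL}(P_J^n,P_{(1,\dots,1)}^n)\le16n\tau\kappa^2$. If
$$256\,n\tau\kappa^2\le\log H,\tag{12}$$
then (11) shows that, under some $P_J$, the regret at some $\rho_i$ is at least $\kappa\tau/6$ with probability at least $0.15$.

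**Margin.** For small $\epsilon>0$, take $\tau=\epsilon^\theta$, $\kappa=\epsilon^{1-\theta}/16$ and $L\le\epsilon^{-\theta(1-\theta)}$. These values satisfy the restrictions of the construction. Let $b$ have miss rate $\rho_i$ and regret $\mathcal E\le1$.

The gap $|\eta-\lambda_i|$ equals $\kappa$ in group $i$, is at least $1/(8L)$ in the other middle groups, and is at least $1/8$ in the outer groups. Using (1) and $\min(x,y)\le x^{1-\theta}y^\theta$, we obtain
$$\mu(|b-b^*_{i,J}|)\le\min(\tau,\mathcal E/\kappa)+\min(L\tau,8L\mathcal E)+8\mathcal E\le32\,\mathcal E^\theta.\tag{13}$$
Since $g\ge1/8$, condition (2) follows with $B$ depending only on $\rho$.

**Part (ii).** Take
$$\epsilon=\{c_0\log(Mn)/n\}^{1/(2-\theta)},\qquad c_0=\theta(1-\theta)/12,\qquad L=\lfloor\epsilon^{-\theta(1-\theta)}\rfloor.$$
For large $n$, we have $\epsilon\le n^{-1/5}$. Thus $\log H\ge\frac12\log(LM)\ge c_0\log(Mn)$, which is (12). The regret bound is $\kappa\tau/6=\epsilon/96$.

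**Part (i).** Take $L=1$ and $\epsilon=\{(\log M)/n\}^{1/(2-\theta)}$. If $\Delta\le\epsilon$, the preceding choices of $\tau$ and $\kappa$ satisfy (12) and prove the claim.

If $\Delta>\epsilon$, take instead
$$\tau=\Delta^\theta,\qquad\kappa=\tfrac1{16}\{(\log M)/(n\tau)\}^{1/2},\qquad\beta=\Delta^{1-\theta}/4.$$
Then (12) holds and $\kappa\le\beta/4$. Append to $X$ an independent variable $\zeta$ that equals $q-1$ with probability $q$ and equals $q$ otherwise. Add $\beta\zeta$ to the risk in group 1.

Since $E\zeta=0$, the joint law of $Y$ and the scores is unchanged. Under some $P_J$, a combination method therefore still falls short of the best candidate by $\kappa\tau/6=\{\Delta^\theta(\log M)/n\}^{1/2}/96$ with probability at least $0.15$. This shortfall is also at least $\epsilon/96$.

It remains to check the margin and the oracle regret. By continuity, some $q\in[1/2,(1+\beta)/2]$ solves
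$$q\{\tfrac12-\beta(1-q)\}=\tfrac12(\tfrac12-\kappa).$$
For this $q$, the optimal rule at miss rate $\rho$ predicts negative on group 0 and on $\{G=1,\zeta<0\}$. Hence $\Delta_\rho=\tau(q-1/2)\le\Delta$. In group 1 we have $|\eta-1/2|\ge\beta/8$, so the argument for (13), with $\beta/8$ in place of $\kappa$, verifies (2). ∎
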